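# A Short Proof of Instance-Optimal Sampling for Frequency Estimation in Distributed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $N$ items are spread over $n$ nodes, and that every global frequency must be estimated with standard deviation $O(\varepsilon N)$. Huang, Yi, Liu and Chen studied algorithms that report each local count independently, with a probability determined by its value, and estimate by inverse-probability weighting. Their main theorem is that one such algorithm is instance-optimal in this class. We prove this theorem in a few lines and without case analysis, for all parameters and with explicit constants. We also simplify their bit-level result. Assuming free shared hash functions, as they do, we reduce the squared logarithm in its expected cost to a single logarithm.**

## I. Introduction

Suppose that each of $n$ nodes has counted the items it holds, and a coordinator wants the approximate total count of each item. A natural way to save communication is to report each local count only with some probability. Huang, Yi, Liu and Chen [7] found a choice of probabilities that is best possible, up to a constant factor, on every input simultaneously. This paper gives a simpler proof of their theorem.

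### A. Problem definition

Fix positive integers $n,u,N$ and an error parameter $0<\varepsilon\le 1$, and write $\sigma=\varepsilon N$. An *input* is an array $I=\{x_{i,j}\}$ of non-negative integers with total $N$, where $x_{i,j}$ is the *local count* of item $i\in[u]$ at node $j\in[n]$. The coordinator must estimate each *global count* $y_i=\sum_j x_{i,j}$ with variance $O(\sigma^2)$.

As in [7], the stated costs leave out the $O(n)$ words needed to compute and announce $N$. Logarithms are to base 2.

### B. Preliminaries and previous results

We use the framework of Zhao et al. [10]. A *sampling function* $g$ assigns a probability $g(x)>0$ to each count $x\ge1$, and $g(0)=0$. It may depend on $n,u,N,\varepsilon$, but not otherwise on the input. Each pair $(i,x_{i,j})$ is sent independently with probability $g(x_{i,j})$. The *cost* of $g$ on $I$ is the expected number of pairs sent, $\sum_{i,j}g(x_{i,j})$.

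The coordinator uses the Horvitz–Thompson estimator [5]: $Y_i$ is the sum of $x_{i,j}/g(x_{i,j})$ over the received pairs for item $i$. Each count $x$ contributes $x/g(x)$ with probability $g(x)$, and zero otherwise. Hence $\mathbf E[Y_i]=y_i$ and

$$
\mathrm{Var}[Y_i]=\sum_{j=1}^n v_g(x_{i,j}),\qquad\text{where } v_g(x)=x^2\left(\frac1{g(x)}-1\right),\quad v_g(0)=0. \tag{1}
$$

Call $g$ *$c$-valid* if $\mathrm{Var}[Y_i]\le c\sigma^2$ for every input and every item, and *valid* if this holds for a constant $c$. The function introduced in [7] is

$$
g_2(x)=\min\left\{1,\ \frac{nx^2}{\sigma^2},\ \frac{Nx}{\sigma^2}\right\},
$$

and its cost on $I$ is denoted $opt(I)$. The main theorem of [7] (Theorems 4.1 and 4.2 there) says that $g_2$ is valid and is *instance-optimal*: every valid function has cost $\Omega(opt(I))$ on every input $I$.

The proof of optimality in [7] is by contradiction. It separates $n<1/\varepsilon^2$ from $n>1/\varepsilon^2$, splits both regimes by the size of a local count, and splits one of the four resulting cases again. Altogether it makes five variance calculations. We know of no other proof.

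### C. Our results

In Section III we prove that $g_2$ is 2-valid, and that every $c$-valid function costs at least $opt(I)/(1+2c)$ on every input. This holds for all $n,u,N,\varepsilon$ and all $c>0$.

The function $g_2$ and the idea of testing $g$ on an input that repeats one count are due to [7], and our validity bound is essentially theirs. The simplification is to express $g_2$ through the quantity $\min\{n,N/x\}$, which appears in [7] only as the size of one hard input. Up to a factor of 2, it is the number of nodes at which an item can have count $x$. Once $1/g_2$ is written in these terms, one inequality replaces all five calculations, and the threshold $n=1/\varepsilon^2$ plays no role.

The other two technical sections are not needed for the main theorem. Let $M=\min\{\sqrt n/\varepsilon,\,1/\varepsilon^2\}$. Section IV deduces that the optimal worst-case cost in the framework is $\Theta(M)$, provided $M\le\min\{N,un\}$. Section V shows that, with free shared hash functions, an expected

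$$
O\big(opt(I)\,(1+\log(M/opt(I)))\big)
$$

bits suffice. This is always $O(M)$. It therefore gives both communication bounds of [7, Section V] with one algorithm, and saves a logarithmic factor in the second.

## II. Related work

Huang, Yi and Zhang [8] study the continuous tracking version of the problem. Huang, Xiong, Zhu and Wei [6] use quadratic sampling probabilities for $\ell_2$ and $\ell_p$ heavy hitters. These papers concern worst-case communication.

Solving a variance constraint for an inclusion probability, as we do in Section III, is a familiar step in weighted sampling. Cohen [3, Theorem 3.1], for example, does so for a single key.

The encoding in Section V combines known tools: the fingerprint lists of Carter et al. [1], the random signs of the Count Sketch [2], and the Elias code [4]. Sampling first and then protecting larger values more strongly against false positives is the plan of [7]. Huang, Qiu, Yi and Cormode [9] also combine importance sampling with Count Sketches, in a differentially private setting.

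## III. Instance Optimality

For $x\ge1$ let $m(x)=\min\{n,N/x\}$. The definition of $g_2$ then reads

$$
\frac1{g_2(x)}=\max\left\{1,\ \frac{\sigma^2}{m(x)\,x^2}\right\}. \tag{2}
$$

Intuitively, a count $x$ may have to share the variance budget $\sigma^2$ with about $m(x)$ equal counts, so its share is $\sigma^2/m(x)$. We show that $g_2$ stays within this share, and that no valid function exceeds it by more than a constant factor.

*Theorem 3.1:* The function $g_2$ is 2-valid.

*Proof:* By (2), for $x\ge1$,

$$
v_{g_2}(x)\le\frac{\sigma^2}{m(x)}\le\sigma^2\left(\frac1n+\frac xN\right).
$$

The last expression also bounds $v_{g_2}(0)=0$. Summing over the nodes gives $\mathrm{Var}[Y_i]\le\sigma^2(1+y_i/N)\le2\sigma^2$. ■

*Theorem 3.2:* Every $c$-valid sampling function $g$ has cost at least $opt(I)/(1+2c)$ on every input $I$.

*Proof:* Let $x\ge1$ be an entry of $I$. Over all inputs, let $k\ge1$ be the largest number of nodes at which one item has count exactly $x$. Then

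$$
m(x)\le k+1\le 2k,
$$

since if $k+1<m(x)$ we could give an item count $x$ at $k+1$ nodes and place the remaining $N-(k+1)x$ copies at another node.

On an input attaining $k$, validity and (1) give $k\,v_g(x)\le c\sigma^2$. Hence, by (2),

$$
\frac1{g(x)}=1+\frac{v_g(x)}{x^2}\le 1+\frac{2c\,\sigma^2}{m(x)\,x^2}\le\frac{1+2c}{g_2(x)}.
$$

So $g(x)\ge g_2(x)/(1+2c)$, and we sum over the entries of $I$. ■

This completes the proof of the main theorem.

*Remark:* For $c=1$, the argument in [7] treats $N/x$ as an integer and arrives at $g\ge g_2/2$, where we obtain $g\ge g_2/3$. Some loss from rounding is necessary. Take $n=2$, $N=3$ and $\varepsilon^2=2/3$. The function with $g(2)=2/5$ and $g(1)=g(3)=1$ is 1-valid, while $g_2(2)=1$. Only the constant is affected.

## IV. Worst-Case Optimality

Put

$$
K=\min\{n,1/\varepsilon^2\},\qquad \tau=\sigma/\sqrt K,
$$

so that $\tau=\max\{\sigma/\sqrt n,\ \sigma^2/N\}$ and $M=N/\tau$. From the definition of $g_2$ and the inequality $\min\{1,t^2\}\le t$ for $t\ge0$,

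$$
g_2(x)\le x/\tau\ \text{ for all }x,\qquad g_2(x)=1\ \text{ for }x\ge\tau. \tag{3}
$$

*Corollary 4.1:* Every input has $opt(I)\le M$. If $M\le\min\{N,un\}$, then on some input every $c$-valid function costs at least $M/(4+8c)$.

*Proof:* Summing the first part of (3) gives $opt(I)\le N/\tau=M$.

For the lower bound, $1\le M\le N$ gives $1\le\tau\le N$, so $x=\lceil\tau\rceil$ is at most $\min\{2\tau,N\}$. Set $\lfloor N/x\rfloor$ entries equal to $x$, and put any remainder in one further entry. There is room for this because $N/x\le M\le un$. By (3), this input has

$$
opt(I)\ge\lfloor N/x\rfloor\ge N/(2x)\ge M/4.
$$

Now apply Theorem 3.2. ■

The condition on $M$ cannot simply be dropped, since no input has more than $\min\{N,un\}$ non-zero entries.

## V. Reducing Communication by Fingerprints

We now count bits. Each node shares with the coordinator two functions $h:[u]\to[0,1)$ and $\xi:[u]\to\{-1,1\}$. All their values are uniform and independent, also across nodes. As with the Bloom filters of [7], the hash functions are not charged to the communication.

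The algorithm of [7] samples twice and sends one Bloom filter per binary digit. We send a single fingerprint per sampled item, whose length grows with the value it carries.

*Lemma 5.1:* Let a node hold non-negative integers $a_1,\dots,a_u$, not all zero. It can send at most $\sum_{\ell:\,a_\ell>0}(6+4\log a_\ell)$ bits from which the coordinator obtains, for every $i$, an unbiased estimate $\hat a_i$ of $a_i$ with variance at most 1.

*Proof:* Let $s$ be the number of positive entries. For each of them the node sends the record $(a_\ell,\xi(\ell),f_\ell)$, where $f_\ell=\lfloor s a_\ell^2\,h(\ell)\rfloor$. The index $\ell$ is not sent. The coordinator computes

$$
\hat a_i=\xi(i)\sum_{\ell:\,a_\ell>0}a_\ell\,\xi(\ell)\,\mathbf 1\big[\lfloor s a_\ell^2\,h(i)\rfloor=f_\ell\big].
$$

The term $\ell=i$, if present, equals $a_i$. The independent signs make the other terms mean-zero and uncorrelated. Each of them has second moment $a_\ell^2/(sa_\ell^2)=1/s$, so the variance is at most 1.

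To encode the records, write $f_\ell=b_\ell a_\ell^2+r_\ell$ with $0\le b_\ell<s$ and $0\le r_\ell<a_\ell^2$, and sort them by $b_\ell$. Sending $s$ and the successive increments of $b_\ell$ in unary takes at most $3s$ bits. Each record then needs one bit for its sign, at most $1+2\log a_\ell$ bits for $a_\ell$ in the Elias $\gamma$ code, and at most $1+2\log a_\ell$ bits for $r_\ell$. ■

*Theorem 5.2:* With shared hash functions as above, the coordinator can obtain an unbiased estimate of every $y_i$ with variance at most $4\sigma^2$. The expected number of bits sent is at most

$$
opt(I)\left(6+4\log\frac{M}{opt(I)}\right)\le 10M.
$$

*Proof:* Sample with $g_2$. For $x_{i,j}\ge1$ let $w_{i,j}=x_{i,j}/(\tau g_2(x_{i,j}))$, which is at least 1 by (3). If the pair is sampled, round $w_{i,j}$ at random to a neighboring integer $a_{i,j}$ with mean $w_{i,j}$. Set all other $a_{i,j}$ to zero. Call a node *active* if it has a sampled pair. Each active node applies Lemma 5.1, and the coordinator outputs

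$$
T_i=\tau\sum_{j\text{ active}}\hat a_{i,j}.
$$

Conditioned on the sample, $T_i$ has mean $Y_i$ and the nodes are independent. Each active node contributes variance at most $\tau^2/4$ from rounding and $\tau^2$ from hashing. By Corollary 4.1, the expected number of active nodes is at most $\min\{n,opt(I)\}\le K$. So $T_i$ is unbiased, and the law of total variance and Theorem 3.1 give

$$
\mathrm{Var}[T_i]\le 2\sigma^2+\tfrac54\tau^2K\le4\sigma^2.
$$

For the cost, sum over the non-zero entries and note that $\sum g_2(x_{i,j})\,w_{i,j}=N/\tau=M$. Apply Jensen's inequality first to the rounding and then with the weights $g_2(x_{i,j})/opt(I)$. The expected number of bits is at most

$$
\sum g_2(x_{i,j})\,(6+4\log w_{i,j})\le opt(I)\left(6+4\log\frac M{opt(I)}\right).
$$

This is at most $10M$, because $opt(I)\le M$ and $\log t\le t$. ■

## VI. Remarks and Open Problems

As in [7], the lower bounds here apply only to the sampling framework of Section I, and they count pairs. We do not prove that Theorem 5.2 is optimal in bits, and we leave open whether its remaining logarithm can be removed.

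## References

[1] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *Proc. ACM Symposium on Theory of Computing*, 1978.

[2] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. International Colloquium on Automata, Languages and Programming*, 2002.

[3] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[4] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21(2):194–203, 1975.

[5] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[6] Z. Huang, Z. Xiong, X. Zhu, and Z. Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. arXiv:2505.14250, 2025.

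[7] Z. Huang, K. Yi, Y. Liu, and G. Chen. Optimal sampling algorithms for frequency estimation in distributed data. In *Proc. IEEE INFOCOM*, 2011.

[8] Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. In *Proc. ACM Symposium on Principles of Database Systems*, 2012.

[9] Z. Huang, Y. Qiu, K. Yi, and G. Cormode. Frequency estimation under multiparty differential privacy: One-shot and streaming. *Proc. VLDB Endowment*, 15, 2022.

[10] Q. Zhao, M. Ogihara, H. Wang, and J. Xu. Finding global icebergs over distributed data sets. In *Proc. ACM Symposium on Principles of Database Systems*, 2006.
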